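\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Accelerated Convergence of\\ Primal-Dual Mirror Dynamics by Running Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Zhao, Liao, He and Li for accelerated primal-dual mirror dynamics (APDMD) under affine and convex set constraints. Two of the four equations of APDMD say that one variable is a running average of another. We observe that the system contains a third equation of this form, in which the difference between the variable and its average is the rescaled constraint residual. One elementary lemma on running averages then gives invariance of the constraint set, boundedness, and $O(1/t^2)$ rates for the primal-dual gap, the feasibility measure and the objective value. The argument carries over to the distributed and smoothed dynamics. Three assertions of the original theorem are false as printed. We prove corrected forms and give a counterexample to each printed form.
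\end{abstract}

\noindent\textbf{Keywords:} accelerated mirror dynamics, primal-dual methods, running averages, constrained optimization, convergence rates

\section{Introduction}

\subsection{Problem statement}
Let $\X\subset\R^n$ be closed and convex, let $f$ be convex, and let $A\in\R^{m\times n}$, $b\in\R^m$. We study the problem
\begin{equation}\label{P}
\min_x f(x),\quad\mathrm{s.t.}\quad Ax=b,\ x\in\X .
\end{equation}
\citet{Zhao} introduced APDMD, the system \eqref{APDMD} below, to solve it. Their main theorem (Theorem 11, in their Section 3.4) has three parts: (I) boundedness of the trajectory, (II) pointwise and integral estimates for the primal-dual gap and the residual $Ax-b$, and (III) estimates for the objective value. All our references to this work, including the corrections, concern the 2022 preprint and not the later journal version.

\subsection{Historical presentation}
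\citet{Su} obtained the rate $O(1/t^2)$ for the continuous limit of Nesterov's method from a Lyapunov function. \citet{KBB15,KBB16} extended this to mirror descent and interpreted the primal trajectory as a weighted average. \citet{Zeng} treated affine constraints in the Euclidean setting. The Lyapunov function of \citet{Zhao} combines these constructions.

Such a function bounds the primal-dual gap by $O(1/t^2)$, but its direct consequence for the residual is only $O(1/t)$. Part (III) needs more. The preprint obtains it by replacing the optimal multiplier with a time-dependent unit vector in an inequality proved only for the optimal multiplier. This step is not valid (Example~\ref{ex:const}).

Valid arguments are known for related systems. For a family of Euclidean systems, \citet{BN} estimate the energies attached to all multipliers in a ball. The shortest proof we know that allows general damping is that of \citet[Theorem 3.3]{HN}. After the energy estimate, they bound the multiplier and its velocity, perform two integrations by parts in the dual equation, and reach a Volterra integral inequality. They resolve it by a separate lemma, modelled on \citet[Lemma 6]{HHF}. Euclidean APDMD lies at an endpoint of their parameter range, where the bounds on the multiplier take a further lemma \citep[Theorem 2.1]{HHXF}. \citet{CM} obtain the fast rates for mirror flows with strongly convex, twice differentiable kernels. Closest to our argument is the work of \citet{Luo}, in whose methods the multiplier minus a rescaled residual is conserved. For APDMD this conservation holds at the critical parameter $\alpha=2$.

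Our contributions are the following.
\begin{itemize}
\item We show that for every $\alpha\ge2$ the quantity conserved at $\alpha=2$ is a running average of the extrapolated multiplier. The fast feasibility rate is therefore a consequence of the same fact that keeps $x(t)$ in $\X$. No velocity estimate, integration by parts, Volterra inequality or family of energies is needed.
\item We keep the known Lyapunov function, but move the saddle point to the origin before differentiating. The objective and the constraint are then handled by one product rule. The augmentation term plays no role, and $x^*$ need not lie in the range of the mirror map.
\item We improve the preprint's $O(1/t)$ bound on the residual, and its lower bound of the same order on the objective error, to $O(1/t^2)$. We also show that the three corrections we make to its statement are needed.
\end{itemize}

Section~\ref{sec:pre} contains the definitions and the lemma. Section~\ref{sec:smooth} proves the theorem and applies it to distributed problems, and Section~\ref{sec:non} treats nonsmooth objectives. The counterexamples are in Section~\ref{sec:ex}; no proof depends on them.

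\section{Preliminaries}\label{sec:pre}

\subsection{Saddle points}
For $\beta\ge0$ put
\[
\Lag_\beta(x,\lambda)=f(x)+\lambda^T(Ax-b)+\tfrac\beta2\norm{Ax-b}^2 .
\]
A pair $(x^*,\lambda^*)\in\X\times\R^m$ is a \emph{saddle point} if
\begin{equation}\label{saddle}
Ax^*=b\qquad\text{and}\qquad \Lag_0(y,\lambda^*)\ge f(x^*)\quad\text{for all }y\in\X .
\end{equation}
Using $\Lag_\beta$ here would define the same pairs, since $\Lag_0(\cdot,\lambda^*)$ is convex and the penalty vanishes to second order at $x^*$. A saddle point exists when \eqref{P} has a minimizer and Slater's condition holds \citep[Theorem 28.2]{Rock}.

\subsection{The mirror map}
Let $\psi$ be a closed proper convex function with domain $\X$, and let $\psi^*(u)=\sup_y\{u^Ty-\psi(y)\}$. Suppose that $\psi$ is essentially strictly convex and cofinite. Cofiniteness is equivalent to $\psi(y)/\norm y\to\infty$ as $\norm y\to\infty$. The two conditions together say that $\psi^*$ is finite and continuously differentiable on $\R^n$. The supremum defining $\psi^*(u)$ is then attained at $\nabla\psi^*(u)$, so
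\begin{equation}\label{FY}
z=\nabla\psi^*(u)\quad\Longrightarrow\quad z\in\X\ \text{ and }\ \psi(z)+\psi^*(u)=u^Tz
\end{equation}
\citep[Corollaries 13.3.1 and 25.5.1, Theorems 23.5 and 26.3]{Rock}.

\subsection{Running averages}
Fix $t_0>0$. For $k\ge0$ and a continuous curve $q$ on $[t_0,\infty)$, call $y$ a \emph{$k$-average of $q$} if
\[
\dot y=\frac kt\,(q-y).
\]

\begin{lemma}\label{lem}
Let $y$ be a $k$-average of $q$, and let $C$ be a closed convex set containing $y(t_0)$ and every $q(t)$.

(a) Every $y(t)$ lies in $C$.

(b) Suppose that $k>0$, $0\in C$, and $\varphi$ is convex and differentiable on $C$. Then $\Phi=(t/k)^2\varphi(y)$ satisfies
\[
\dot\Phi+\frac{k-2}{t}\,\Phi\le\frac tk\bigl(\nabla\varphi(y)^Tq+\varphi(0)\bigr),
\]
with equality if $\varphi$ is linear.
\end{lemma}

\begin{proof}
(a) Since $\frac{d}{dt}(t^ky)=kt^{k-1}q$, we have $y(t)=t^{-k}\bigl(t_0^ky(t_0)+\int_{t_0}^tks^{k-1}q(s)\,ds\bigr)$. The weights are nonnegative and have total mass one.

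(b) The left side equals $\frac tk\bigl(\varphi(y)+\nabla\varphi(y)^T(q-y)\bigr)$, and $\varphi(y)-\nabla\varphi(y)^Ty\le\varphi(0)$, with equality for linear $\varphi$.
\end{proof}

\section{Convergence for problem (\ref{P}) in the smooth case}\label{sec:smooth}

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item $f$ is convex and continuously differentiable on an open set containing $\X$.
\item $\psi$ is closed, proper, essentially strictly convex and cofinite, with domain $\X$.
\item $(x^*,\lambda^*)$ is a saddle point of \eqref{P}.
\end{enumerate}
\end{assumption}

The following condition is used only for the boundedness of $x(t)$:
\begin{equation}\label{B}
\psi\text{ is bounded above near $x^*$ in $\X$,}\quad\text{or}\quad\nabla\psi^*\text{ is Lipschitz.}\tag{B}
\end{equation}
It holds whenever $\psi$ is continuous on $\X$. This covers $\frac12\norm\cdot^2$ on any $\X$, and the negative entropy on the orthant or the simplex.

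\subsection{The system APDMD}
For $\alpha\ge2$, $\beta\ge0$ and $t\ge t_0$, write $z=\nabla\psi^*(u)$ and consider
\begin{equation}\label{APDMD}
\begin{cases}
\dot x=\frac\alpha t(z-x), & \dot u=-\frac t\alpha\bigl(\nabla f(x)+\beta A^T(Ax-b)+A^Tv\bigr),\\[3pt]
\dot\lambda=\frac\alpha t(v-\lambda),\quad & \dot v=\frac t\alpha(Az-b).
\end{cases}
\end{equation}
We require only $x(t_0)\in\X$ of the initial values. The right sides are continuous, so every locally absolutely continuous solution is $C^1$.

\subsection{Convergence rate of APDMD}
Along a solution, denote the residual and the primal-dual gap by
\[
r(t)=Ax(t)-b,\qquad G(t)=\Lag_\beta(x(t),\lambda^*)-\Lag_\beta(x^*,\lambda(t))=\Lag_\beta(x(t),\lambda^*)-f(x^*),
\]
and put
\begin{gather*}
V(t)=\frac{t^2}{\alpha^2}G(t)+\bigl(\psi^*(u)+\psi(x^*)-u^Tx^*\bigr)+\frac12\norm{v-\lambda^*}^2,\\
V_0=V(t_0),\qquad K=2\sqrt{2V_0}+\frac{t_0^2}{\alpha^2}\norm{r(t_0)}.
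\end{gather*}
The middle term of $V$ is the Fenchel coupling of \citet{MS}. If $x^*=\nabla\psi^*(u^*)$ for some $u^*$, it equals the Bregman divergence $D_{\psi^*}(u,u^*)$ by \eqref{FY}, and $V$ is exactly the function of \citet{Zhao}.

\begin{theorem}\label{main}
Under Assumption~\ref{ass}, every solution of \eqref{APDMD} on $[t_0,\infty)$ has the following properties.

(I) $x(t)\in\X$ for all $t$, and $\lambda$ is bounded. If \eqref{B} holds, $x$ is bounded.

(II) For all $t\ge t_0$,
\begin{subequations}
\begin{gather}
0\le G(t)\le\frac{\alpha^2V_0}{t^2},\qquad \beta\norm{r(t)}^2\le\frac{2\alpha^2V_0}{t^2},\label{IIa}\\
(\alpha-2)\int_{t_0}^\infty sG(s)\,ds\le\alpha^2V_0,\label{IIb}\\
\int_{t_0}^\infty s\norm{r(s)}^2ds<\infty .\label{IIc}
\end{gather}
\end{subequations}

(III) For all $t\ge t_0$ and all $\eta\in\R^m$, with $K_\eta=K\norm{\eta-\lambda^*}$,
\begin{subequations}
\begin{gather}
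\norm{r(t)}\le\frac{\alpha^2K}{t^2},\label{IIIa}\\
-\frac{\alpha^2K_\eta}{t^2}\le\Lag_0(x(t),\eta)-f(x^*)\le\Lag_\beta(x(t),\eta)-f(x^*)\le\frac{\alpha^2(V_0+K_\eta)}{t^2}.\label{IIIb}
\end{gather}
\end{subequations}
In particular, let $e(t)=r(t)/\norm{r(t)}$, with $e(t)=0$ if $r(t)=0$. The choices $\eta=0$ and $\eta=e(t)$ give two-sided $O(1/t^2)$ bounds for
\[
f(x(t))-f(x^*)\qquad\text{and}\qquad f(x(t))-f(x^*)+\norm{r(t)}+\tfrac\beta2\norm{r(t)}^2 .
\]
\end{theorem}

\begin{proof}
Since $x$ is an $\alpha$-average of $z\in\X$, it stays in $\X$ by Lemma~\ref{lem}(a).

Measure $x,z,\X$ from $x^*$ and $\lambda,v$ from $\lambda^*$, and replace $\psi$ by $\psi(x^*+\cdot)-\psi(x^*)$, keeping the same letters. Then $r=Ax$, and still $z=\nabla\psi^*(u)$. The new $\psi^*(u)$ is the middle term of $V$, and it is nonnegative because $\psi(0)=0$. The convex function $F(y)=\Lag_\beta(x^*+y,\lambda^*)-f(x^*)$ satisfies $F(0)=0$, and $F(x)=G\ge\frac\beta2\norm r^2$ by \eqref{saddle}. The equations for $u$ and $v$ become
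\[
\dot u=-\frac t\alpha\bigl(\nabla F(x)+A^Tv\bigr),\qquad\dot v=\frac t\alpha Az .
\]
Set
\[
P=\frac{t^2}{\alpha^2}F(x),\qquad p=\frac{t^2}{\alpha^2}Ax,\qquad H=\psi^*(u)+\frac12\norm v^2 .
\]
Then $V=P+H$ and $\dot H=z^T\dot u+v^T\dot v=-\frac t\alpha\nabla F(x)^Tz$. Lemma~\ref{lem}(b), applied to $F$ and to the rows of $A$, therefore reads
\begin{equation}\label{key}
\dot P+\frac{\alpha-2}{t}\,P\le-\dot H,\qquad\qquad \dot p+\frac{\alpha-2}{t}\,p=\dot v .
\end{equation}

\emph{The gap.} Integrating the first relation gives
\begin{equation}\label{energy}
P(t)+\psi^*(u(t))+\frac12\norm{v(t)}^2+\int_{t_0}^t\frac{\alpha-2}{s}P(s)\,ds\le V_0 .
\end{equation}
All four terms are nonnegative. This proves \eqref{IIa}, \eqref{IIb} and $\norm v\le\sqrt{2V_0}$.

\emph{The residual.} The second relation says that $w=v-p$ is an $(\alpha-2)$-average of $v$:
\begin{equation}\label{w}
\dot w=\frac{\alpha-2}{t}\,(v-w).
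\end{equation}
The ball about $0$ of radius $\sqrt{2V_0}+\norm{p(t_0)}$ contains $w(t_0)$ and every $v(t)$, so it contains every $w(t)$. Hence $\norm p\le\norm v+\norm w\le K$. This is \eqref{IIIa}, and it implies \eqref{IIc}. For $\eta=\lambda^*$, \eqref{IIIb} follows from \eqref{saddle} and \eqref{IIa}. Passing to any other $\eta$ adds $(\eta-\lambda^*)^Tr$ to both middle terms, and this has modulus at most $\alpha^2K_\eta/t^2$.

\emph{Boundedness.} As an average of $v$, the curve $\lambda$ is bounded. Likewise $x$ is bounded if $z$ is. Recall that $0\le\psi^*(u)\le V_0$. Suppose that $\psi(y)\le M$ for all $y\in\X$ with $\norm y\le\delta$. When $\norm z\ge\delta$, the point $y=\delta z/\norm z$ lies in $\X$, and \eqref{FY} gives
\[
\delta\,\frac{\psi(z)}{\norm z}\le u^Ty\le\psi(y)+\psi^*(u)\le M+V_0 .
\]
So $z$ is bounded by cofiniteness. If instead $\nabla\psi^*$ is $\ell$-Lipschitz, then $0\le\psi^*(u-z/\ell)\le V_0-\norm z^2/(2\ell)$.
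\end{proof}

\begin{remark}[Relation to the printed statement]\label{rem}
Theorem~\ref{main} departs from the statement of \citet{Zhao} in three places.
\begin{enumerate}
\item They assert $\int tG\,dt<\infty$ also for $\alpha=2$. This is false (Example~\ref{ex:crit}).
\item Their part (III) sets $\lambda^*=e(t)$ and asserts
\begin{equation}\label{printed}
\begin{gathered}
0\le f(x)-f(x^*)+\norm r+\tfrac\beta2\norm r^2\le\frac{\alpha^2V_0}{t^2},\\
-\frac{\alpha\sqrt{V_0}}{t}\le f(x)-f(x^*)\le\frac{\alpha^2V_0}{t^2}.
\end{gathered}
\end{equation}
Whenever $\lambda^*$ does equal $e(t)$, \eqref{IIIb} gives the first line and the last upper bound with these same constants. For $\beta>0$, \eqref{saddle} and \eqref{IIa} then give the remaining bound with a factor $\sqrt{2/\beta}$, which the preprint includes in its later theorems. In general all four inequalities in \eqref{printed} can fail (Example~\ref{ex:const}). Their orders of decay hold in all cases, by \eqref{IIIb}.
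\item They do not list \eqref{B}, and without it $x$ can be unbounded (Example~\ref{ex:unb}). Their proofs do use it. The existence proof takes $\nabla\psi^*$ to be Lipschitz. The proof of (I) takes $D_{\psi^*}(\cdot,u^*)$ to be radially unbounded. That function is nonincreasing along every outer normal to $\X$ at $x^*$, so this forces $x^*\in\operatorname{int}\X$, where $\psi$ is continuous. Each of the two hypotheses thus implies \eqref{B}.
\end{enumerate}
\end{remark}

\subsection{The distributed consensus problem}
Let $L$ be the Laplacian of an undirected network, tensored with an identity matrix. It is symmetric and positive semidefinite. For the constraint $Lx=0$, the distributed system of \citet{Zhao} is \eqref{APDMD} with $A=L$, $b=0$, objective $f(x)+\frac\beta2x^TLx$, and augmentation parameter zero. Theorem~\ref{main} allows this parameter value and so applies directly. Since $x^TLx$ is at most a constant times $\norm{Lx}^2$, both $\sqrt{x^TLx}$ and $|f(x)-f(x^*)|$ are $O(1/t^2)$.

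\subsection{The distributed extended monotropic problem}\label{sec:demo}
Here the constraint is $\bar Ax+Ly=d$, with $\bar A$ block diagonal and $y$ free. The system of \citet{Zhao} is \eqref{APDMD} for the variable $(x,y)$, the matrix $[\bar A,\,L]$, the kernel $\psi(x)+\frac12\norm y^2$ and $\beta=0$, except that $-\frac t\alpha L\lambda$ is added to $\dot v$.

\begin{corollary}
For this system, statements (I), \eqref{IIa} and \eqref{IIb} hold with $G+\frac12\lambda^TL\lambda$ in place of $G$, both in the estimates and in $V$.
\end{corollary}

\begin{proof}
Since $y$ is free, \eqref{saddle} gives $L\lambda^*=0$, so the translation leaves the new term unchanged. The term adds $-\frac t\alpha v^TL\lambda$ to $\dot H$. By Lemma~\ref{lem}(b) for the pair $(\lambda,v)$, the function $Q=\frac{t^2}{2\alpha^2}\lambda^TL\lambda\ge0$ satisfies $\dot Q+\frac{\alpha-2}tQ\le\frac t\alpha v^TL\lambda$. Hence \eqref{energy} holds with $P+Q$ in place of $P$, and the listed statements follow from it as before.
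\end{proof}

\section{Convergence for problem (\ref{P}) in the nonsmooth case}\label{sec:non}
Let $f$ be merely convex, and keep parts 2 and 3 of Assumption~\ref{ass}. Let $\hat f(x,\mu)$ be convex in $x$ and $C^1$ in $(x,\mu)$ for $\mu>0$, with
\[
|\partial_\mu\hat f|\le\kappa,\qquad|\hat f(x,\mu)-f(x)|\le\kappa\mu\qquad(x\in\X).
\]
The smoothed system is \eqref{APDMD} with $\nabla_x\hat f(x,\mu(t))$ in place of $\nabla f(x)$. Define
\[
F_t(y)=\hat f(x^*+y,\mu(t))-\hat f(x^*,\mu(t))+(\lambda^*)^TAy+\tfrac\beta2\norm{Ay}^2+4\kappa\mu(t).
\]

\begin{corollary}
Let $\mu(t)>0$ be $C^1$ and nonincreasing, with $\int_{t_0}^\infty t\mu\,dt<\infty$. Then Theorem~\ref{main} holds for the smoothed system, with $G(t)=F_t(x(t)-x^*)$ in the estimates and in $V$, and with
\[
V_0=V(t_0)+\frac{2\kappa}{\alpha^2}\int_{t_0}^\infty t\,\max\{2\alpha\mu+t\dot\mu,\,0\}\,dt<\infty .
\]
For the schedule $\mu=\mu_0t^{-2\alpha}$ of \citet{Zhao}, the integral is zero.
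\end{corollary}

\begin{proof}
We have $F_t\ge F$, $F_t(0)=4\kappa\mu$ and $\partial_tF_t\le2\kappa\dot\mu$. Use $F_t$ in place of $F$ in the definition of $P$. By Lemma~\ref{lem}(b) and the chain rule, the right side of the first relation in \eqref{key} gains
\[
\frac t\alpha F_t(0)+\frac{t^2}{\alpha^2}\partial_tF_t\le\frac{2\kappa t}{\alpha^2}(2\alpha\mu+t\dot\mu).
\]
So \eqref{energy} holds with the new $V_0$. Equation \eqref{w} does not involve $f$, and since $F_t\ge F$ the rest of the proof is unchanged.
\end{proof}

This modification and that of Section~\ref{sec:demo} affect different terms. They can be made together, so the smoothed distributed systems are covered as well.

\section{Examples}\label{sec:ex}
The examples below justify Remark~\ref{rem}. Each satisfies Assumption~\ref{ass}, Slater's condition, and the initial condition $x(t_0)=\nabla\psi^*(u(t_0))$ used in the preprint.

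\begin{example}[The gap integral at $\alpha=2$]\label{ex:crit}
Take $\X=[0,\infty)$, $f(x)=x$, $\psi(x)=x^2/2$ on $\X$, $A=0$, $b=0$ and $x(t_0)=u(t_0)=1$. For $\alpha=2$ we have $\frac d{dt}(t^2x)=2tz\ge0$. Thus $G=x\ge t_0^2/t^2$ and $\int tG\,dt=\infty$. For divergent weighted integrals along the unconstrained critical flow, see \citet{Ryu}.
\end{example}

\begin{example}[The constants in part (III)]\label{ex:const}
Take $\X=\R$, $\psi(x)=x^2/2$, $f(x)=-cx$, $A=1$ and $b=0$, so that $x^*=0$ and $\lambda^*=c$. Let $\beta=\frac12$, $t_0=\alpha$, $x(t_0)=u(t_0)=\xi=\pm1$ and $v(t_0)=c$. Then $V_0=\frac34$, and at $t=t_0$ the inequalities \eqref{printed} read
\[
0\le\tfrac54-c\xi\le\tfrac34,\qquad-\tfrac{\sqrt3}2\le-c\xi\le\tfrac34 .
\]
For $c=2$, both lower bounds fail when $\xi=1$ and both upper bounds fail when $\xi=-1$. For $c=\xi=1$ we have $\lambda^*=e(t_0)$, and the second lower bound still fails.

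One might instead read \eqref{printed} with $V_0$ recomputed using $e(t)$ in place of $\lambda^*$. For $\alpha=2$ the upper bounds then follow from \eqref{key}, whose derivation does not use the optimality of $\lambda^*$. For $\alpha>2$ they are false. With $c=4$, $\xi=1$ and $v(t_0)=0$, the recomputed constant is at most $-\frac74$. Either upper bound would force $p\ge\frac7{16}$ for all $t$. By \eqref{w}, $w$ would be unbounded, whereas the proof of Theorem~\ref{main} shows that it is bounded.
\end{example}

\begin{example}[An unbounded trajectory without \eqref{B}]\label{ex:unb}
In the spirit of \citet{BP}, we prescribe the trajectory and then build a convex $C^1$ objective that produces it. Let $A=0$, $b=0$, $\X=\{y\in\R^3:y_2\ge y_1^4\}$, and write $\bar y=(y_1,y_2)$. On $\X$ put
\[
\psi(y)=\tfrac12\norm{\bar y}^2+\max\{\sigma(\bar y),y_3^2\}+\exp(-y_3),\qquad\sigma(\bar y)=\frac{y_1^2}{2y_2},\quad\sigma(0)=0 .
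\]
This function is finite, closed, strictly convex and cofinite. Set $t=\alpha\exp(s/\alpha)$ for $s\ge0$, and $\gamma=2/\alpha$. With primes denoting $d/ds$, the primal equations are
\[
x'=z-x,\qquad u'=-\exp(\gamma s)\nabla f(x).
\]

\emph{The trajectory.} For a large constant $N$, let $h=N+s+\exp(-s)$ and $\rho=h+h'=N+s+1$. Define
\begin{gather*}
\bar x=(h^{-1/4},h^{-3/4}),\qquad\bar z=\bar x+\bar x',\qquad z_3=\sqrt{\sigma(\bar z)},\qquad q=z_1/z_2,\\
\varepsilon=\frac{\exp(-z_3)}{2z_3},\qquad\bar u=\bar z+(1-\varepsilon)\bigl(q,-\tfrac12q^2\bigr),\qquad u_3=0 .
\end{gather*}
The coordinates of $\bar z$ are $\rho^{-a}(1+h'/h)^a(1-ah'/h)=\rho^{-a}(1+O(\rho^{-2}))$ for $a=\frac14,\frac34$. Hence $z_3\sim\rho^{1/8}/\sqrt2$, so $\varepsilon$ and its derivatives decay faster than any power of $\rho$, and
\[
u_1=\rho^{1/2}+\rho^{-1/4}+O(\rho^{-3/2}),\qquad u_2=-\tfrac12\rho+\rho^{-3/4}+O(\rho^{-1}).
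\]
These error bounds are uniform in $s$ and large $N$. They also hold for the first two derivatives of the errors, because $h'/h$ and its derivatives are $O(1/\rho)$.

For large $N$ we have $z\in\X$ and $0<\varepsilon<1$. Weighting the two branches of the maximum by $1-\varepsilon$ and $\varepsilon$ shows that $u\in\partial\psi(z)$, that is, $z=\nabla\psi^*(u)$. Let $x_3'=z_3-x_3$ with $x_3(0)=z_3(0)$. Then $x'=z-x$ and $x(0)=z(0)$. Since $z_3\to\infty$, also $x_3\to\infty$.

\emph{The objective.} The vector $\nu=\bar u''-\gamma\bar u'$ satisfies
\begin{gather*}
\nu_1=-\tfrac\gamma2\rho^{-1/2}+\tfrac\gamma4\rho^{-5/4}+O(\rho^{-3/2}),\qquad\nu_2=\tfrac\gamma2+O(\rho^{-1}),\\
\nu^T\bar x=\tfrac\gamma4\rho^{-3/2}+O(\rho^{-7/4}).
\end{gather*}
Fix $N$ so large that $\nu_2>0$ and $\nu^T\bar x>0$ for all $s$. Put
\[
g_\tau(\bar y)=\nu(\tau)^T\bigl(\bar y-\bar x(\tau)\bigr),\qquad f(y)=\int_0^\infty\exp(-\gamma\tau)\max\{g_\tau(\bar y),0\}\,d\tau .
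\]
Then $f$ is convex and $f\ge0=f(0)$, so $x^*=0$ is a minimizer. For each $\bar y$, the function $\tau\mapsto g_\tau(\bar y)$ is real analytic, and the expansions show that it is not identically zero. Its zeros therefore form a null set, and dominated convergence shows that $f$ is $C^1$.

The function $\theta\mapsto g_\tau(\theta,\theta^3)$ is convex on $[0,\infty)$, negative at $0$, and zero at $h(\tau)^{-1/4}$. Since $h$ is strictly increasing, $g_\tau(\bar x(s))>0$ exactly when $\tau>s$. Consequently
\[
\nabla f(x(s))=\int_s^\infty\exp(-\gamma\tau)\,(\nu(\tau),0)\,d\tau=-\exp(-\gamma s)\,u'(s).
\]
With $\lambda=v=0$, this is a solution of \eqref{APDMD} along which $x$ is unbounded.
\end{example}

\end{document}
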